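# Stagewise Reduction of Batch Size for SGD-based Learning with an Unknown Initial Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest batch size that a stochastic gradient method can use without losing accuracy depends on the gap between the initialization and the optimum. This gap is unknown before training. In this paper, we determine the cost of not knowing it. Suppose that the proper batch size is known only up to a factor $U$. Allow a method $A\ge1$ times as many parameter updates as a method tuned with the gap, and the same number of gradient computations. We prove that the best achievable ratio between their worst-case errors is
$$\Theta\Big(\sqrt{\tfrac{\log U}{\log(A\log U)}+\log\log U}\Big).$$
Hence, matching the tuned number of updates costs a factor $\sqrt{\log U/\log\log U}$, whereas finding only the learning rate costs $\sqrt{\log\log U}$. The upper bound is attained by a new method, stagewise reduction of batch size (SRBS), on smooth weakly quasi-convex problems. The lower bound holds for all randomized mini-batch methods, even on convex problems. We also prove that reducing the batch size is necessary. A method whose batch size never decreases must lose a factor $\Omega((U/A)^{1/3})$, however it adapts to the data.

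## 1. Introduction

We consider the stochastic optimization problem
$$\min_{w\in\mathbb R^d}F(w)=\mathbb E_\xi f(w;\xi), \tag{1}$$
where $w$ is the model parameter and $f(w;\xi)$ is the loss on a random instance $\xi$. Empirical risk minimization is the case where $\xi$ is uniform on a training set.

Stochastic gradient descent (SGD) and its variants average the gradients of a mini-batch and then update the parameter. They have two costs. The *computation complexity* $C$ counts stochastic gradients. The *iteration complexity* counts updates, and it governs parallel running time and communication. A proper batch size keeps the second cost as low as possible without harming the error attainable with the first.

Zhao, Xie and Li (2020) showed that, for fixed $C$, the proper batch size is governed by the distance $D$ from the initialization to the optimum: a smaller gap permits a larger batch. From this they derived stagewise enlargement of batch size (SEBS). Their prescription needs the gap, or problem constants that bound it. The same is true of optimal accelerated mini-batch methods (Lan, 2012; Dekel et al., 2012).

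Many methods change the batch size during training. Some enlarge it on a schedule (Friedlander and Schmidt, 2012; Smith et al., 2018). Others set it from observed gradients (Byrd et al., 2012; Levy, 2017; Jastrzębski, 2026). These works do not obtain the accelerated iteration complexity for convex problems with an unknown gap. The accelerated method of Ji and Lan (2026) adapts its batch size to smoothness and noise. However, it takes a user-chosen guess of the gap, and its sample bound degrades polynomially when the guess is too small.

A separate line of work tunes the *learning rate* without knowing $D$. Carmon and Hinder (2022, 2024) showed that, at constant confidence, this costs a double-logarithmic factor in the error. Kreisler et al. (2024) obtained accelerated rates up to logarithmic factors, for a batch size supplied by the user. These results leave open whether the *batch size* can be found as cheaply. The difficulty is that trying a batch size that is too small already spends the updates one hoped to save.

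This paper answers the question. The main contributions are the following.

- We propose stagewise reduction of batch size (SRBS). Without knowing the gap, it uses no more updates than the tuned method and loses a factor $O(\sqrt{\log U/\log\log U})$ in error. Here $U$ is the uncertainty in the proper batch size (Theorem 1).
- We prove that no method does better, and we obtain the optimal trade-off for every allowance of updates (Theorem 2). The term $\log\log U$ in the trade-off is the phenomenon found by Carmon and Hinder. The term $\log U/\log(A\log U)$ is new.
- We prove that every method with non-decreasing batch sizes loses a polynomial factor (Theorem 3). When the error must be nearly optimal, such methods are essentially no better than a constant batch size.

All proofs are in the appendices.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $w^*$ for a minimizer of (1), and $\Delta(w)=F(w)-F(w^*)$. The initialization is the origin. The letter $c$ and the symbols $O,\Omega,\Theta$ refer to positive absolute constants.

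**Assumption 1.** For all $w$, $\mathbb E\nabla f(w;\xi)=\nabla F(w)$ and $\mathbb E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

**Assumption 2.** $F$ is $L$-smooth: $\|\nabla F(w)-\nabla F(w')\|\le L\|w-w'\|$ for all $w,w'$.

**Assumption 3.** $F$ is $\alpha$-weakly quasi-convex, with $0<\alpha\le1$: $\langle\nabla F(w),w-w^*\rangle\ge\alpha\Delta(w)$ for all $w$.

Convex functions satisfy Assumption 3 with $\alpha=1$. This is the setting in which Zhao et al. (2020, Section 3.1) relate the batch size to the gap. We do not assume the Polyak–Łojasiewicz (PL) condition.

A *method* knows $L,\sigma>0$, $\alpha$, $C$ and $d$. In each *update*, it chooses a point $w$ and a batch size $b\ge1$, and receives the average of $b$ fresh stochastic gradients at $w$. Its choices may depend on all earlier answers and on private randomness. Its batch sizes sum to at most $C$, whatever answers it receives. It may stop at any time and output any point.

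## 3. SRBS

This section defines the tuned benchmark, presents the algorithm, and analyzes its error and iteration complexity.

### 3.1 Relationship between Batch Size and the Initial Gap

For $1/\alpha\le\tau\le C$, define
$$D_\tau=\frac{\alpha\sigma\tau^2}{L\sqrt C},\qquad \epsilon_\tau=\frac{\sigma D_\tau}{\alpha\sqrt C}=\frac{LD_\tau^2}{\alpha^2\tau^2}. \tag{2}$$
Let $\mathcal P_\tau$ be the class of problems that satisfy Assumptions 1–3 with $\|w^*\|\le D_\tau$.

A method that knows $\tau$ attains error $O(\epsilon_\tau)$ on $\mathcal P_\tau$, using about $\tau$ updates with batch size about $C/\tau$. This follows from Lemma 1(c) below. For convex problems, the two expressions for $\epsilon_\tau$ are the classical lower bounds for $C$ samples and for $\tau$ updates (Nemirovski and Yudin, 1983). Hence $C/\tau$ is the proper batch size.

We assume only that $\tau$ lies in a known range $[\tau_-,\tau_+]$, and we put $U=\tau_+/\tau_-$. Equivalently, the bound on the gap is known up to a factor $U^2$. Throughout the paper, $U$ exceeds a sufficiently large absolute constant, and
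$$\alpha^{-1}\log C\le\tau_-\le\tau_+\le C/\log^2C. \tag{3}$$
Condition (3) removes only polylogarithmic factors from the two ends of the full range.

**Definition 1.** Let $A,E\ge1$. A method is *$(A,E)$-competitive* if the following holds for every $\tau\in[\tau_-,\tau_+]$ and every problem in $\mathcal P_\tau$. With probability at least $3/4$, the method stops within $A\tau$ updates and outputs a point $\hat w$ with $\Delta(\hat w)\le E\epsilon_\tau$.

### 3.2 SRBS Algorithm

Each stage of SRBS runs Algorithm 1. It is an accelerated method that reports an *escape* if it moves much farther than the noise could carry it.

The random coupling in line 2 is a discrete form of continuized acceleration (Even et al., 2021; Wang and Wibisono, 2023). Using the distance travelled as a test for tuning is an idea of Carmon and Hinder (2022).

> **Algorithm 1:** $\mathrm{Stage}(T,n)$
>
> Set $b=\lceil n/T\rceil$, $\;r=2\alpha\sigma T^2/(L\sqrt n)$, $\;R=256r$, $\;x_0=z_0=0$.
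>
> For $t=0,\dots,T-1$:
> 1. Set $a_t=(1+\alpha t/5)/L$ and $\theta_t=1/(2La_t)$.
> 2. Draw $s_t$ uniformly from $(0,1)$, and set $y_t=z_t+s_t^{\theta_t}(x_t-z_t)$.
> 3. Obtain a mini-batch gradient $g_t$ of size $b$ at $y_t$.
> 4. Set $x_{t+1}=y_t-g_t/L$ and $z_{t+1}=z_t-a_tg_t$.
> 5. If $\|z_{t+1}\|>R$ or $\|x_{t+1}\|>2R$, return *escape*.
>
> Return *stay*, together with $x_T$.

Frequent escapes show that the gap is large, so the batch size should be reduced. SRBS therefore starts with its largest batch size and reduces it geometrically. The parameters are as follows:

- $J=\lceil\log_2U\rceil$.
- $h=2^q$ is the largest power of two not exceeding $\min\{J,\frac18\log_2(A\log U)\}$.
- $m=\lceil J/h\rceil$, $\;M=2q+2$, $\;\delta=10^{-3}$ and $c_1=10^8$.
- $B=9m+3M+3c_1^2+c_1$ and $n=C/(2B)$.
- $T_k=2^{\min\{k,J\}}\lceil\tau_-(2B)^{-1/4}\rceil$ for $k\ge1$.

To *run level $k$* means to run $\mathrm{Stage}(T_k,n)$ with fresh randomness. To *give up* means to stop and output the origin.

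> **Algorithm 2:** SRBS
>
> 1. *Reduction.* For $k=h,2h,\dots,mh$, run level $k$ repeatedly.
>    - Move to the next $k$ as soon as escapes outnumber stays at this level.
>    - After the $j$-th stay at this level, with probability $\min\{1,2^j/m\}$, set $k_1=k$ and go to Step 2.
>    - Give up if the levels run out, or if $4m$ stays in total have not led to Step 2.
> 2. *Refinement.* Treat level $k_1-h$ as always escaping and level $k_1$ as always staying, without running them. Start a stack with the interval $[k_1-h,k_1]$. Make $M$ moves of the following form, where $[l,u]$ is the top of the stack.
>    - Run levels $l$ and $u$. If $l$ stays or $u$ escapes, pop the stack.
>    - Otherwise, if $u-l=1$, push another copy of $[l,u]$.
>    - Otherwise run level $v=(l+u)/2$. Push $[v,u]$ if it escapes and $[l,v]$ if it stays.
> 3. *Selection.* Draw $c_1$ of the $M$ moves uniformly with replacement. For each drawn move, rerun $c_1$ times every level that was actually run in it. If some level has an escape frequency in $[2\delta,1-2\delta]$, let $\hat k$ be such a level. Otherwise let $\hat k$ be the right end of the top interval.
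> 4. *Output.* Run level $\hat k$ until it stays, and output the resulting point. Give up after $c_1$ escapes.

Steps 2 and 3 adapt noisy binary search with backtracking (Feige et al., 1994; Karp and Kleinberg, 2007). They do not require the escape probability to be monotone in the level.

The randomized rule in Step 1 needs only $O(1)$ runs per level on average. Making every decision reliable by repetition would cost a further factor $\log m$ in samples, and the result would no longer be optimal.

### 3.3 Theoretical Analysis about Error and Iteration Complexity

We begin with a single stage.

**Lemma 1 (One-stage error).** Let $T\ge1/\alpha$ and $\|w^*\|\le D$. Then $\mathrm{Stage}(T,n)$ has the following properties.

(a) If $D\le r$, it escapes with probability at most $\delta$.

(b) For every $D$, $\;\mathbb E[\Delta(x_T)\mathbf 1\{\text{stay}\}]\le c\,\sigma(D+r)/(\alpha\sqrt n)$.

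(c) If line 5 is deleted, $\;\mathbb E\Delta(x_T)\le cL(D^2+r^2)/(\alpha^2T^2)$.

Part (b) holds even when $D$ is far larger than $r$. Hence SRBS does not need to estimate the gap. It only needs a level with $r=O(D)$ that stays with constant probability. The next lemma shows that it finds one.

**Lemma 2.** SRBS runs at most $B$ stages, and Step 1 runs each level at most $2\log_2m+1$ times. Let $p_k$ be the escape probability of level $k$. Suppose that $p_k\le\delta$ for all $k\ge k^*$, where $1\le k^*\le J$. Then, with probability at least $0.9$, all of the following hold:

- SRBS does not give up.
- It runs only levels below $k^*+h$.
- $\hat k\le k^*$ and $p_{\hat k}<1-\delta$.

Define
$$\Psi(A,U)=\sqrt{\frac{\log U}{\log(A\log U)}+\log\log U}.$$

**Theorem 1.** For every $A\ge1$ and every $\alpha\in(0,1]$, SRBS is $(A,\,c\,\Psi(A,U))$-competitive.

## 4. Lower Bounds

We now show that Theorem 1 is optimal, and that reduction cannot be replaced by enlargement. In this section $\alpha=1$. In the hard problems, every loss $f(\cdot;\xi)$ is convex and $L$-smooth, and the noise is additive Gaussian noise in one coordinate.

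### 4.1 Removable Barriers

The first ingredient is the standard smoothed chain function (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015), randomly rotated as in Woodworth and Srebro (2016). We include a proof of the version that we need.

**Lemma 3.** Let $K,m\ge1$ be integers, let $\bar\ell>0$, and put $r=17K^2m$. In sufficiently high dimension, there is a random convex function $N$ that is $\frac12$-smooth and $2\sqrt{Km}$-Lipschitz, and has the following properties.

(a) For each $\ell\in[0,\bar\ell]$, some $y$ satisfies $\|y\|=\ell/\sqrt m$ and $N(y)\le-\ell$.

(b) Consider any randomized procedure that learns about $N$ only through values and gradients at successive query points. With probability at least $0.99$, its first $K$ queries all satisfy $N(y)\ge-r$.

The new ingredient is a barrier that can be removed, but looks permanent for $K$ updates. Define the ramp
$$H_r(u)=\begin{cases}0,&u\le0,\\ u^2/(2r),&0\le u\le r,\\ u-r/2,&u\ge r.\end{cases}$$
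For a scalar coordinate $x$, and for $N$ and $r$ as in Lemma 3, put
$$\varphi_\kappa(x)=-x+2H_\kappa(x-\kappa),$$
$$P(x,y)=H_r\big(N(y)+x-r\big),\qquad S(x,y)=H_r\big(N(y)+x-r+2H_r(x-3r)\big).$$

**Lemma 4.** (a) Wherever $N(y)\ge-r$, the functions $S$ and $P+2H_r(x-3r)$ have the same value and the same gradient.

(b) Let $\kappa\ge4$. For $i=1,\dots,m$, let $N_i$ come from Lemma 3 with parameters $K_i$, $m$ and $\bar\ell\ge5\kappa$. Let $r_i,P_i,S_i$ be the corresponding quantities, and assume $\sum_i1/r_i\le1/40$. Choose any $Q_i\in\{P_i,S_i\}$. Then
$$F(x,y_1,\dots,y_m)=\varphi_\kappa(x)+\sum_{i=1}^mQ_i(x,y_i)$$
is convex and $1$-smooth, and it has a minimizer of norm at most $5\kappa$. Moreover, $\Delta\ge\sum_iQ_i$, and $\Delta<\kappa/4$ implies $x\in(\kappa,2\kappa)$.

### 4.2 Lower Bound for All Methods

**Theorem 2.** Every $(A,E)$-competitive method satisfies $E\ge c\,\Psi(A,U)$.

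The idea is as follows. Without barriers, the sign of the slope in $x$ tells on which side the optimum lies, so binary search applies. We divide the $x$-axis into windows and end each window with a removable barrier. In the true problem, the wall $2H_r(x-3r)$ of one barrier is moved to the start of its window and made permanent.

Within the allowed number of updates, this change is invisible from every other window. The method must therefore spend samples in each window separately, and binary search turns into linear search.

### 4.3 Lower Bound for Enlargement of Batch Size

We call a method *monotone* if its batch sizes are non-decreasing on every run. This covers constant batch sizes, SEBS, and all adaptive rules that only enlarge the batch, with any update rule.

**Theorem 3.** Every monotone $(A,E)$-competitive method satisfies $AE^3\ge c\,U$.

**Remark 1.** The dependence on $U$ is nearly attained by a constant batch size. Run SRBS with $A=U$, but implement level $k$ with $T_J$ iterations and with $L$ replaced by $L(T_J/T_k)^2$. This leaves $r$ and the bounds in Lemma 1(a,b) unchanged, and only the learning rates now vary between levels. The method makes at most $BT_J\le4B\tau_+$ updates, with $B=O(\log\log U)$. Hence it is $(O(U\log\log U),O(\sqrt{\log\log U}))$-competitive.

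**Remark 2.** By (2), an $(A,E)$-competitive method for $\alpha<1$ is $(A/\sqrt\alpha,E/\alpha)$-competitive for $\alpha=1$ on the range $[\sqrt\alpha\tau_-,\sqrt\alpha\tau_+]$. Hence Theorems 2 and 3 hold for every fixed $\alpha$, with constants depending on $\alpha$.

The three theorems give the following picture.

| Gap | Updates allowed | Batch sizes | Best error factor $E$ |
|---|---|---|---|
| known | $\tau$ | constant | $\Theta(1)$ |
| unknown | unlimited | constant or arbitrary | $\Theta(\sqrt{\log\log U})$ |
| unknown | $\tau$, or $\tau\,\mathrm{polylog}\,U$ | arbitrary | $\Theta(\sqrt{\log U/\log\log U})$ |
| unknown | $\tau$ | non-decreasing | $\Omega(U^{1/3})$ |

The last row is consistent with the guarantee of SEBS. There, the PL constant and a bound on the initial loss supply a known bound on the gap, which shrinks from stage to stage.

## 5. Conclusion

We have determined, up to constants, the cost of setting the batch size without knowing the gap between the initialization and the optimum. SRBS attains the optimal trade-off between error and number of updates, while methods that only enlarge the batch size lose a polynomial factor. The results are worst-case statements at constant confidence, for known $L,\sigma,\alpha$ and fresh samples in every update. The barrier constructions use high dimension, and we have not optimized the constants.

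## Appendix A. SRBS

### A.1 Proof of Lemma 1

Put $e_t=g_t-\nabla F(y_t)$ and $\Gamma_t=2La_t^2$. Then $\theta_t\le\frac12$, $\;\Gamma_t\theta_t=a_t$ and $a_t\le a_{t+1}\le1.2a_t$. Hence
$$\Gamma_{t+1}-\Gamma_t=\tfrac{2\alpha}5(a_t+a_{t+1})\le\alpha a_t.$$
Since $T\ge1/\alpha$, we have $a_t\le1.2\alpha T/L$ for $t<T$. Together with $b\ge n/T$, this gives
$$\sum_{t<T}a_t^2\sigma^2/b\le r^2. \tag{4}$$
Define
$$\Phi_t=\Gamma_t\Delta(x_t)+\tfrac12\|z_t-w^*\|^2,$$
$$\Xi_t=\Gamma_t\Delta(y_t)+a_t\langle\nabla F(y_t),y_t-z_t\rangle+\tfrac12\|z_t-w^*\|^2-a_t\langle e_t,z_t-w^*\rangle+5a_t^2\|e_t\|^2.$$

**One iteration.** Smoothness gives $\Delta(x_{t+1})\le\Delta(y_t)-(\|\nabla F(y_t)\|^2-\|e_t\|^2)/(2L)$. Multiplying by $\Gamma_{t+1}$ and using Assumption 3, we obtain
$$\Gamma_{t+1}\Delta(x_{t+1})\le\Gamma_t\Delta(y_t)+a_t\langle\nabla F(y_t),y_t-w^*\rangle-a_t^2\|\nabla F(y_t)\|^2+2a_t^2\|e_t\|^2.$$
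We add the identity
$$\tfrac12\|z_{t+1}-w^*\|^2=\tfrac12\|z_t-w^*\|^2-a_t\langle g_t,z_t-w^*\rangle+\tfrac12a_t^2\|g_t\|^2$$
and use $\|\nabla F(y_t)\|^2\ge\frac34\|g_t\|^2-3\|e_t\|^2$. The result is
$$\Phi_{t+1}+\tfrac14a_t^2\|g_t\|^2\le\Xi_t. \tag{5}$$

For $y(s)=z_t+s^{\theta_t}(x_t-z_t)$, we have
$$\frac{d}{ds}\big[s\,\Delta(y(s))\big]=\Delta(y(s))+\theta_t\langle\nabla F(y(s)),y(s)-z_t\rangle.$$
The integral of the left side over $(0,1)$ is $\Delta(x_t)$. Therefore, conditionally on the history before iteration $t$, the mean of $\Xi_t$ is at most $\Phi_t+5a_t^2\sigma^2/b$.

Let $\nu\in\{1,\dots,T\}$ be the number of executed iterations, and let $Q=\sum_{t<\nu}a_t^2\|g_t\|^2$. By (5), both $\Phi_\nu+Q/4$ and $\Xi_{\nu-1}$ are at most $\Phi_0+\sum_{t<\nu}(\Xi_t-\Phi_t)$. The event $\{t<\nu\}$ is determined before iteration $t$. Hence (4) yields
$$\mathbb E[\Phi_\nu+Q/4]\le\Phi_0+5r^2,\qquad\mathbb E\,\Xi_{\nu-1}\le\Phi_0+5r^2. \tag{6}$$
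We also have $\Phi_0\le\frac32D^2$ and
$$\Gamma_T-\Gamma_0\ge2\alpha^2T^2/(25L). \tag{7}$$
If line 5 is deleted, then $\nu=T$, and part (c) follows from (6) and (7).

**Part (a).** For $D\le r$, (6) gives $\mathbb E\|z_\nu-w^*\|^2\le13r^2$ and $\mathbb EQ\le26r^2$.

Let $u_t=\max\{\|x_t\|-R,0\}$. For $t<\nu$ we have $\|z_t\|\le R$. Since $1/L=2\theta_ta_t$, it follows that
$$u_{t+1}\le s_t^{\theta_t}u_t+2\theta_ta_t\|g_t\|.$$
Young's inequality and $\theta_t\le\frac12$ give
$$u_{t+1}^2\le(1+2\theta_t)s_t^{2\theta_t}u_t^2+2a_t^2\|g_t\|^2.$$
Since $\mathbb Es_t^{2\theta_t}=1/(1+2\theta_t)$, summing up to $\nu$ gives $\mathbb Eu_\nu^2\le2\,\mathbb EQ\le52r^2$.

An escape implies $\|z_\nu-w^*\|>255r$ or $u_\nu>256r$. By Markov's inequality, its probability is at most $65/255^2<\delta$.

**Part (b).** We bound $\Xi_{\nu-1}$ from below. Smoothness and $\|\nabla F(0)\|\le LD$ give
$$\Gamma_0\Delta(v)\ge\Gamma_0\Delta(0)-8DR-16R^2\qquad\text{whenever }\|v\|\le4R. \tag{8}$$

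Let $t=\nu-1$, so that $\|z_t\|\le R$ and $\|y_t\|\le2R$. The point $v=y_t+\theta_t(y_t-z_t)$ has norm at most $4R$. By smoothness and $\Gamma_tL\theta_t^2=\frac12$, the first two terms of $\Xi_t$ sum to at least
$$\Gamma_t\Delta(v)-\tfrac14\|y_t-z_t\|^2\ge\Gamma_0\Delta(v)-3R^2.$$
The other three terms sum to at least
$$\tfrac12\|z_t-a_te_t-w^*\|^2\ge\tfrac12\|w^*\|^2-D(R+a_t\|e_t\|).$$
Combining these bounds with (8), we get on every run
$$\Xi_{\nu-1}-\Phi_0\ge-9DR-19R^2-Da_{\nu-1}\|e_{\nu-1}\|.$$
If the stage stays, then (5), (8) and $\|z_T\|\le R$ also give
$$\Xi_{\nu-1}-\Phi_0\ge\Phi_T-\Phi_0\ge(\Gamma_T-\Gamma_0)\Delta(x_T)-9DR-16R^2.$$

By (4), $\mathbb E[a_{\nu-1}\|e_{\nu-1}\|]\le(\mathbb E\sum_{t<\nu}a_t^2\|e_t\|^2)^{1/2}\le r$. The second inequality in (6) now implies
$$(\Gamma_T-\Gamma_0)\,\mathbb E[\Delta(x_T)\mathbf 1\{\text{stay}\}]\le5r^2+9DR+19R^2+Dr\le20R(D+R).$$
Finally, (7) gives $R/(\Gamma_T-\Gamma_0)=O(\sigma/(\alpha\sqrt n))$. This proves (b). ∎

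### A.2 Proof of Lemma 2

**Number of stages.** At each level in Step 1, escapes exceed stays by at most one. There are at most $4m$ stays, so Step 1 runs at most $9m$ stages. Steps 2–4 run at most $3M+3c_1^2+c_1$ stages.

A level in Step 1 ends at the latest at its $j$-th stay, where $j=\max\{1,\lceil\log_2m\rceil\}$. Hence it is run at most $2j-1\le2\log_2m+1$ times.

**Step 1.** We exclude three events.

1. SRBS moves past the first multiple of $h$ that is at least $k^*$. This requires a $\pm1$ walk with upward probability at most $\delta$ to reach $+1$. The probability is at most $\delta/(1-\delta)\le2\delta$.
2. SRBS selects a level with $p_{k_1}\ge1-\delta$. At such a level, reaching the $j$-th stay requires $j$ stays among the first $2j-1$ runs, which has probability at most $(4\delta)^j$. Summing over $j$ and over the $m$ levels gives at most $m\sum_{j\ge1}(4\delta)^j2^j/m\le9\delta$.
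3. There are $4m$ stays without a selection. Each stay leads to a selection with probability at least $\min\{1,2/m\}$, so this event has probability at most $e^{-8}\le\delta$.

Outside these events, Step 1 ends with $k_1-h<k^*$ and $p_{k_1}<1-\delta$. No later step runs a level above $k_1$.

**Step 2.** For this step only, assign escape probabilities $1$ and $0$ to the two endpoints. The initial interval is never popped.

Call an interval $[l,u]$ *sound* if $p_l>\frac12\ge p_u$. Call a move *clean* if every level examined in it escapes exactly when its escape probability exceeds $\frac12$. Let $Z$ be the number of sound intervals on the stack minus the number of unsound ones.

Initially $Z=1$. A clean move either pops an unsound interval or pushes a sound one, so it increases $Z$ by one. Any other move decreases $Z$ by at most one.

Suppose that at most $M/4$ moves are not clean. Then finally $Z\ge1+M/2>q$. The stack contains at most $q$ intervals of length greater than one, and all its unit intervals are equal. Hence its top is a sound unit interval $[k-1,k]$. Soundness and the conclusion of Step 1 give, for the true escape probabilities,
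$$k\le k^*,\qquad p_k<1-\delta. \tag{9}$$

**Steps 3 and 4.** Call a move *mixed* if it runs a level with $p_k\in[3\delta,1-3\delta]$. The expected number of moves that are neither mixed nor clean is at most $9\delta M$. We exclude three more events.

4. More than $M/8$ moves are neither mixed nor clean. By Markov's inequality, this has probability at most $72\delta$.
5. More than $M/8$ moves are mixed, but Step 3 draws none of them. This has probability at most $(7/8)^{c_1}\le\delta$.
6. Some frequency in Step 3 differs from its mean by at least $\delta$. By Hoeffding's inequality, this has probability at most $6c_1e^{-2c_1\delta^2}\le\delta$.

If Step 3 finds a frequency in $[2\delta,1-2\delta]$, then $\delta<p_{\hat k}<1-\delta$, and hence $\hat k<k^*$. Otherwise no drawn move is mixed. Then at most $M/8$ moves are mixed and at most $M/4$ are not clean, so (9) holds for $\hat k$.

In both cases, Step 4 gives up with probability at most $(1-\delta)^{c_1}\le\delta$. The total failure probability is at most $87\delta<0.1$. ∎

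### A.3 Proof of Theorem 1

**Computation complexity.** The choice of $h$ gives
$$J/h\le B=O(\Psi(A,U)^2)=O(\log C).$$
Since $C\ge U$ is large, (3) implies $\tau_-(2B)^{-1/4}\ge1/\alpha$ and $T_k\le4\tau_+\le n$. Thus Lemma 1 applies at every level, and one stage uses at most $n+T_k\le2n$ gradients. The total is at most $2nB=C$.

**Choice of $k^*$.** Fix a problem in $\mathcal P_\tau$, and put $\tau'=\tau(2B)^{-1/4}$. By (2), the value of $r$ at level $k$ is
$$r_k=2D_\tau(T_k/\tau')^2.$$
Let $k^*$ be the smallest $k\ge1$ with $T_k\ge\tau'$. Then $k^*\le J$ and $T_{k^*}\le4\tau'$. For $k\ge k^*$ we have $r_k\ge D_\tau$, so $p_k\le\delta$ by Lemma 1(a). Hence Lemma 2 applies.

**Error.** Suppose that $\hat k\le k^*$ and $p_{\hat k}<1-\delta$. Then $r_{\hat k}\le32D_\tau$. A point returned in Step 4 has the law of the last iterate of level $\hat k$, conditioned on staying. By Lemma 1(b), its expected error is
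$$O\Big(\frac{\sigma D_\tau}{\delta\alpha\sqrt n}\Big)=O(\sqrt B\,\epsilon_\tau).$$
The error exceeds ten times this bound with probability at most $0.1$.

**Iteration complexity.** We have $T_k\le2^{k-k^*}T_{k^*}$ for all $k$. On the event of Lemma 2, all levels that are run lie below $k^*+h$. Step 1 runs each level $O(\log J)$ times, and Steps 2–4 run $O(\log J)$ stages in total. Summing the geometric series, the number of updates is
$$O\big(2^hT_{k^*}\log J\big)=O\big(2^h(h/J)^{1/4}\log J\big)\,\tau.$$
Moreover, $2^hh^{1/4}\le2^{5h/4}\le(A\log U)^{5/32}$. The number of updates is therefore
$$O\big(A^{5/32}J^{-3/32}\log J\big)\,\tau,$$
which is at most $A\tau$ for large $U$. Both requirements of Definition 1 hold together with probability at least $0.8$. ∎

## Appendix B. Lower Bounds

### B.1 Proof of Lemma 3

Put $\Lambda=\sqrt{Km}$, and let $u_1,\dots,u_K$ be a uniformly random orthonormal family in $\mathbb R^d$. For $1\le t\le K$, define
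$$V_t(y)=\Lambda\max\Big\{\max_{i\le t}\big(\langle u_i,y\rangle-12\Lambda i\big),\ 2\|y\|-3\bar\ell\Big\},$$
$$\tilde V_t(y)=\min_{y'}\Big\{V_t(y')+\tfrac14\|y-y'\|^2\Big\}.$$
Set $N=\tilde V_K$.

Each $V_t$ is convex and $2\Lambda$-Lipschitz. Its Moreau envelope $\tilde V_t$ is therefore convex, $2\Lambda$-Lipschitz and $\frac12$-smooth, and it satisfies $V_t-4\Lambda^2\le\tilde V_t\le V_t$. The minimizing $y'$ lies within distance $4\Lambda$ of $y$, and the gradient is $(y-y')/2$.

For (a), take $y=-(\ell/\Lambda)\sum_iu_i$. Then $\|y\|=\ell/\sqrt m$ and $V_K(y)\le-\ell$.

For (b), put $W=3\bar\ell+4\Lambda$. Call $y$ *$t$-safe* if $\|y\|>W$, or if $|\langle u_i,y\rangle|\le\Lambda$ for all $i\ge t$. Consider the ball of radius $4\Lambda$ around a $t$-safe point.

- In the first case, the norm term attains the maximum throughout the ball and is positive.
- In the second case, term $t$ dominates all terms $i>t$ throughout the ball, and $V_K(y)\ge-\Lambda^2-12K\Lambda^2$.

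In both cases, $N$ and $\tilde V_t$ have the same value and gradient at $y$, and $N(y)\ge-17K\Lambda^2=-r$.

Now answer the $t$-th query with $\tilde V_t$ in place of $N$. The $t$-th query $y^{(t)}$ then depends only on $u_1,\dots,u_{t-1}$ and on independent randomness. By symmetry and Chebyshev's inequality, for $i\ge t$,
$$\mathbb P\big(\|y^{(t)}\|\le W,\ |\langle u_i,y^{(t)}\rangle|>\Lambda\big)\le\frac{W^2}{\Lambda^2(d-K)}.$$
For large $d$, a union bound shows that $y^{(t)}$ is $t$-safe for all $t\le K$ with probability at least $0.99$. On this event, the modified run coincides with the true run. ∎

### B.2 Proof of Lemma 4

(a) For $x\le3r$, the term $H_r(x-3r)$ and its derivative vanish. For $x>3r$ and $N(y)\ge-r$, the arguments of the outer ramp in $P$ and $S$ both exceed $r$. There the ramp is affine with slope one.

(b) The ramp is convex and non-decreasing, so each $Q_i$ is convex. Along a line with direction $(\dot x,\dot y_1,\dots,\dot y_m)$, the derivative of $Q_i$ is Lipschitz with constant at most
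$$\frac{(3|\dot x|+2\sqrt{K_im}\,\|\dot y_i\|)^2}{r_i}+\frac{2\dot x^2}{r_i}+\frac{\|\dot y_i\|^2}2\le\frac{20\dot x^2}{r_i}+\|\dot y_i\|^2.$$
For $\varphi_\kappa$, the corresponding constant is $2\dot x^2/\kappa\le\dot x^2/2$. Summing these bounds shows that the convex function $F$ is $1$-smooth.

The function $\varphi_\kappa$ has minimum $-5\kappa/4$ at $x^*=3\kappa/2$, and it is at least $-\kappa$ outside $(\kappa,2\kappa)$. By Lemma 3(a), choose $y_i^*$ with $\|y_i^*\|=3x^*/\sqrt m$ and $N_i(y_i^*)\le-3x^*$. Since $H_{r_i}(x^*-3r_i)\le x^*$, every $Q_i$ vanishes at $(x^*,y_i^*)$.

All $Q_i$ are non-negative, so this point minimizes $F$. Its norm is $\sqrt{10}\,x^*\le5\kappa$. Finally, $\Delta=(\varphi_\kappa+5\kappa/4)+\sum_iQ_i$, which gives the last two claims. ∎

### B.3 Proof of Theorem 2

**Normalization.** Rescaling the parameter and the loss changes $L$ and $\sigma$ arbitrarily and preserves Definition 1. We may therefore take $L=1$ and $\sigma=\sqrt C/(50E)$. Then (2) becomes
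$$\tau=\sqrt{50E\,D_\tau},\qquad E\epsilon_\tau=D_\tau/50. \tag{10}$$

We always use $f(w;\xi)=F(w)+\xi x$ with $\xi\sim\mathcal N(0,\sigma^2)$. Suppose that the means of two oracles differ only in the $x$-coordinate, by at most $2$, and only when $x\in I$. The chain rule for relative entropy bounds the divergence between the two runs by
$$\mathrm{KL}\le\frac{2}{\sigma^2}\,\mathbb E[\text{number of samples taken at points with }x\in I], \tag{11}$$
where the expectation is under the first oracle. By Pinsker's inequality, $\mathrm{KL}\le0.02$ implies that the total variation distance is at most $0.1$.

If $E^2\ge\log U$, there is nothing to prove. We assume $E^2<\log U$ and treat the two terms of $\Psi^2$ separately.

**The first term.** Set
$$m=\lceil250000E^2\rceil,\quad\rho=\lceil200A\sqrt{Em}\rceil,\quad K_j=\rho^j\lceil\tau_-\rceil,\quad r_j=17K_j^2m\quad(0\le j\le m).$$
Suppose, for a contradiction, that $2\rho^m\le U$. Then $K_m\le\tau_+$.

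Draw independent $N_1,\dots,N_m$ from Lemma 3, with parameters $K_j$, $m$ and $\bar\ell=40r_m$. Run the method on the reference function
$$F_0=-x+\sum_{i=1}^mS_i(x,y_i).$$
This function serves only as an oracle, and the method is not required to succeed on it. The windows $I_j=(4r_{j-1},4r_j)$, $1\le j\le m$, are disjoint. Hence some window $I_j$ receives at most $C/m$ samples in expectation. Fix this $j$.

For $\kappa\in\{4r_{j-1},8r_{j-1}\}$, define
$$F_\kappa=\varphi_\kappa(x)+P_j(x,y_j)+\sum_{i\ne j}S_i(x,y_i).$$
By Lemma 4(b), both problems belong to $\mathcal P_\tau$ with $D_\tau=40r_{j-1}$. By (10),
$$\tau=\sqrt{34000Em}\,K_{j-1},\qquad\text{so}\qquad\tau_-\le\tau\le A\tau\le K_j\le\tau_+.$$
The permitted error is $0.8r_{j-1}<\kappa/4$. Thus on $F_\kappa$, with probability at least $3/4$, the method stops within $K_j$ updates and outputs a point with $x\in(\kappa,2\kappa)$.

Consider the auxiliary oracle obtained from that of $F_0$ by adding
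$$2H_\kappa'(x-\kappa)-2H_{r_j}'(x-3r_j) \tag{12}$$
to the $x$-coordinate of every answer. By Lemma 4(a), it agrees with the oracle of $F_\kappa$ wherever $N_j(y_j)\ge-r_j$.

The run on $F_\kappa$ accesses $N_j$ only through values and gradients at its query points. Couple it with the auxiliary run by using the same randomness. By Lemma 3(b), the two runs coincide through the first $K_j$ updates with probability at least $0.99$. So the auxiliary run outputs $x\in(\kappa,2\kappa)$ with probability at least $0.74$.

The term (12) has magnitude at most $2$ and vanishes outside $I_j$. By (11), the divergence between the run on $F_0$ and the auxiliary run is at most
$$\frac{2C}{m\sigma^2}=\frac{5000E^2}m\le0.02.$$
Hence the run on $F_0$ outputs $x\in(\kappa,2\kappa)$ with probability at least $0.64$, for both values of $\kappa$. The two intervals are disjoint, which is a contradiction.

We conclude that $m\log\rho>\log(U/2)$. Since $m=O(E^2)$ and $\rho=O(A\log U)$, this gives
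$$E^2\ge c\,\frac{\log U}{\log(A\log U)}.$$

**The second term.** Here we follow the reduction to noisy binary search of Carmon and Hinder (2024). Take the one-dimensional functions $\varphi_\kappa$ with $\kappa=2^i\tau_-^2$, for $1\le i\le\lfloor\log_2U\rfloor$.

Each belongs to $\mathcal P_\tau$ with $D_\tau=5\kappa$. The value $\tau=\sqrt{250E\kappa}$ lies in $[\tau_-,\tau_+]$, because $250E\le U$. A successful output lies in $(\kappa,2\kappa)$, so it identifies $i$.

By (11), the divergence between any two of these runs is at most $2C/\sigma^2=5000E^2$. Fano's inequality gives
$$\tfrac34\log\lfloor\log_2U\rfloor\le5000E^2+\log2.$$
Hence $E^2\ge c\log\log U$. Together, the two bounds prove the theorem. ∎

### B.4 Proof of Theorem 3

We use the normalization and the noise of Appendix B.3. Set
$$\kappa_0=4\tau_-^2,\qquad\tau_0=\sqrt{2000E}\,\tau_-,\qquad M=A\tau_0,\qquad K=\lceil250001E^2M\rceil+1.$$
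Draw $N$ from Lemma 3 with this $K$, with $m=1$, and with $\bar\ell=20r$, where $r=17K^2$. Consider the three functions
$$G_\kappa=\varphi_\kappa(x)+S(x,y),\qquad\kappa\in\{\kappa_0,\,2\kappa_0,\,4r\}.$$
By Lemma 4(b) and (10), the first two belong to $\mathcal P_{\tau_0}$, with $D_{\tau_0}=10\kappa_0$. The third belongs to $\mathcal P_{\tau_1}$, with $D_{\tau_1}=20r$ and
$$\tau_1=\sqrt{17000E}\,K=O(AE^3)\,\tau_-.$$
It suffices to show that $\tau_1>\tau_+$. Suppose otherwise. Then $\tau_-\le\tau_0\le\tau_1\le\tau_+$, so the method must succeed on all three problems.

**The batch size must grow early.** Put $n_0=\sigma^2/100=C/(250000E^2)$. Let $\mathcal B$ be the event that, within its first $M$ updates, the method requests a batch that takes its total number of samples above $n_0$. For $\kappa\in\{\kappa_0,2\kappa_0\}$, let $\mathcal E_\kappa$ be the event that $\mathcal B$ does not occur and the method stops within $M$ updates with $x\in(\kappa,2\kappa)$.

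On $G_\kappa$ the permitted error is $\kappa_0/5<\kappa/4$. Hence $\mathcal E_\kappa\cup\mathcal B$ has probability at least $3/4$ on $G_\kappa$.

These events are determined by the run truncated just before it receives more than $n_0$ samples. By (11), the truncated runs on $G_\kappa$ and $G_{4r}$ have divergence at most $2n_0/\sigma^2=0.02$. Hence, on $G_{4r}$,
$$\mathbb P(\mathcal E_{\kappa_0})+\mathbb P(\mathcal B)\ge0.65,\qquad\mathbb P(\mathcal E_{2\kappa_0})+\mathbb P(\mathcal B)\ge0.65.$$
The three events are disjoint, so adding the two inequalities gives $\mathbb P(\mathcal B)\ge0.3$.

**Too few updates remain.** On $\mathcal B$, one of the first $M$ batches is larger than $n_0/M$. By monotonicity, so are all later batches. The total number of updates is therefore at most
$$M+CM/n_0\le K-1.$$
We count the output as one more query. By Lemma 3(b), the output on $G_{4r}$ satisfies $N(y)\ge-r$ with probability at least $0.29$.

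Such an output has error at least $r$. Indeed, an error below $r$ would force $x>4r$ by Lemma 4(b). Lemma 4(a) would then give $\Delta\ge S\ge2H_r(r)=r$, which is impossible.

The permitted error on $G_{4r}$ is only $0.4r$. So the method fails with probability at least $0.29>1/4$ for some realization of $N$, which is a contradiction. Hence $\tau_1>\tau_+$, and $AE^3\ge c\,U$. ∎
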